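\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ah}{\widehat A}
\newcommand{\tb}{\bar\theta}

\title{When Is One Step of EM Enough?\\ An Entropy Law for Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dawid--Skene model, a spectral estimate followed by one EM step attains the optimal rate. Zhang, Chen, Zhou and Jordan proved this and asked whether it extends to latent Dirichlet allocation (LDA) and other mixed membership models. We answer the question for an arbitrary prior on the memberships. The speed of EM obeys an entropy law: if $\rho_t$ is its local contraction factor on documents of length $t$, then $\sum_{t\le N}\rho_t/t$ equals, up to constants, the entropy of the prior at resolution $N^{-1/2}$. Consequently, whenever the optimal risk vanishes with the document length, a bounded number of steps attains it if and only if the memberships can be recovered exactly with polynomially small error probability. This forces the prior to be discrete. For LDA with largest Dirichlet parameter $a<2$, we show that $\Theta(N^{a/2}\log N)$ steps are necessary and sufficient, from every moment initializer. We also give a low-dimensional correction to EM that reduces the count to $O(\log N)$ for every prior.
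\end{abstract}

\section{Introduction}

A common way to fit a latent variable model is to compute a moment estimate and refine it by EM. Zhang, Chen, Zhou and Jordan~\cite{zhang} justified this recipe for the crowdsourcing model of Dawid and Skene~\cite{ds}. When each item receives enough labels, a single EM step recovers all the true classes and estimates the parameters at the optimal rate, up to a logarithm. Their paper closes by asking whether one step is also enough for latent Dirichlet allocation~\cite{blei} and other mixed membership models, in which an item belongs to several classes in unknown proportions.

We study this question for $n$ documents of $N$ words each, with an arbitrary prior on the membership vectors. The dependence on $N$ is the essential point. For fixed $N$, the moment estimator and the maximum likelihood estimator both have squared error of order $1/n$. The reason to run EM is that the likelihood can exploit long documents much better than a few moments can.

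Our main result is that the one-step phenomenon is confined to discrete latent variables. It follows from a law that ties the contraction factor $\rho_N$ of EM to the Shannon entropy of the quantized prior. For two topics the law has an exact form: averaged over document lengths, EM contracts by a factor equal to the \emph{dimension} of the prior. This is $0$ for the Dawid--Skene model, $1$ for LDA, and $\log2/\log3$ for the Cantor distribution.

We then count the steps that are needed when one is not enough; see Table~\ref{tab}. With $k$ topics, the slowness is confined to the $k(k-1)$ directions that mix the topics with each other. A Newton step in these directions alone gives a contraction factor bounded away from one, uniformly over the prior, the document length and the vocabulary size.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Prior & Order of $1-\rho_N$ & Steps to the optimal rate\\\hline
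Finite support & $1$ & $1$\\
Sparse and continuous & $1$ & $\Theta(\log N)$\\
Dirichlet, $a<2$ & $N^{-a/2}$ & $\Theta(N^{a/2}\log N)$\\
Dirichlet, $a=2$ & $(\log N)/N$ & $\Theta(N\log\log N/\log N)$\\
Dirichlet, $a>2$ & $1/N$ & $0$ (moments suffice)\\\hline
Any prior, corrected EM & $1$ & $O(\log N)$\\\hline
\end{tabular}
\caption{EM after a moment initializer. Here $a$ is the largest Dirichlet parameter.}\label{tab}
\end{table}

The step counts concern a fixed vocabulary and a sample size polynomially larger than $N$. For LDA we add a finite-sample obstruction that only requires $n$ to exceed the vocabulary size by a logarithmic factor. It applies to variational EM as well.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:setting} and~\ref{sec:alg} describe the model and the algorithms. Section~\ref{sec:conv} states the results for general priors, Section~\ref{sec:lda} treats LDA, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

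\section{Related Work}\label{sec:related}

Fast convergence of EM from a good start is known for separated finite mixtures~\cite{dasgupta,bwy,bing} and for crowdsourcing~\cite{zhang,glz}. Awasthi and Risteski~\cite{ar} analyze variational updates for topic models with long documents, under sparsity conditions on documents and topics. Slow convergence has been quantified for Gaussian mixtures whose Fisher information is singular or nearly so~\cite{dwivedi,wuzhou}. In our setting the Fisher information is nonsingular, and EM slows down as the data become more informative.

That effect was observed in low-noise linear models by Bermond and Cardoso~\cite{bc} and by Petersen, Winther and Hansen~\cite{pwh}, through expansions in the noise variance. These papers are the closest precursors of our negative results. We are not aware of an earlier characterization of the priors for which few steps suffice, or of a sharp iteration count for LDA.

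Statistical rates for LDA are studied in~\cite{anand,nguyen,wang,do,geom}. These works concern moment estimators, likelihood maximizers, posteriors and minimax risks, rather than the iterates of EM. The threshold $a=2$ is familiar from endpoint estimation~\cite{smith}.

We use several known ideas. Dempster, Laird and Rubin~\cite{dlr} identified the local rate of EM with the fraction of missing information. Wu and Verd\'u~\cite{wv} related the small-noise mean squared error in a Gaussian channel to information dimension, and Haussler and Opper~\cite{ho} related mutual information to metric entropy. Our proof of the entropy law joins these ideas. Our correction is in the spirit of ECME and parameter expansion~\cite{ecme,px}, and its analysis follows the two-grid argument of numerical analysis~\cite{brandt}.

\section{Problem Setting}\label{sec:setting}

There are $k\ge2$ topics and $p$ words. The unknown matrix $A\in\R^{p\times k}$ has probability vectors as columns. Let $\nu$ be a known probability measure on the simplex $\mathcal S\subset\R^k$. A document $X=(X_1,\dots,X_N)$ is generated by drawing $\theta\sim\nu$ and then $N$ independent words from $A\theta$. We observe $n$ independent documents $X^{(1)},\dots,X^{(n)}$.

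A Dirichlet prior gives LDA. A prior on the vertices of $\mathcal S$ gives a latent class model. If a word is a pair (worker, label), the latter is the Dawid--Skene model with workers sampled at random.

We write $|\cdot|$ for the Euclidean or Frobenius norm. Let $f=A\one/k$ be the average topic, and for $v,w\in\R^p$ let
\[
\langle v,w\rangle_f=\sum_x\frac{v(x)w(x)}{f(x)},\qquad
\langle v,w\rangle_\theta=\sum_x\frac{v(x)w(x)}{(A\theta)(x)}.
\]
Estimation errors lie in $\mathcal T=\{\Delta\in\R^{p\times k}:\one^\top\Delta=0\}$. We measure them by $\|\Delta\|^2=\sum_l\|\Delta e_l\|_f^2$.

Let $\dot\ell_\Delta(X)$ be the score of one document in the direction $\Delta$, and let $I_N(\Delta)=\E\dot\ell_\Delta^2$ be the Fisher information. We use the same symbol for a quadratic form and its bilinear form. Let $r^*_N$ be the trace of $I_N^{-1}$ with respect to $\|\cdot\|$. For each $N$, the local asymptotic minimax risk is $r_N^*/n$~\cite[Chapter 8]{vdv}. This is our benchmark.

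\section{The Algorithms}\label{sec:alg}

\subsection{Stage 1: Method of moments}

Fix an order $m\le N$, and let $M(A)=\E(A\theta)^{\otimes m}$ be the joint law of $m$ words. Its \emph{plain} estimate $\widehat M$ uses the first $m$ words of each document. Its \emph{pooled} estimate averages over all ordered $m$-tuples of distinct positions.

A \emph{moment initializer} is $\Ah_0=F(\widehat M)$. Here $F$ does not depend on $N$, returns matrices with unit column sums, is twice continuously differentiable near $M(A)$, and satisfies $F(M(A'))=A'$ for $A'$ near $A$. Once the topic labels are aligned, the spectral method of Anandkumar et al.~\cite{anand} is an example with $m=3$.

We fix any moment initializer. In lower bounds for pooled moments, we assume that no nonzero polynomial function on $\mathcal S$ vanishes $\nu$-almost surely. This holds whenever $\nu$ has a density, and in particular for LDA.

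\subsection{Stage 2: EM algorithm}

There are two natural choices of missing data. \emph{Membership EM} treats $\theta$ as missing:
\[
\Ah_{T+1}=\arg\max_{A'}\sum_{j=1}^n\E_{\Ah_T}\Big[\sum_{t=1}^N\log(A'\theta)(X_t^{(j)})\,\Big|\,X^{(j)}\Big].
\]
This M-step is a concave program. \emph{Token EM} also treats the topic $z_t$ of each word as missing. Its M-step sets $\Ah_{T+1}(x,l)$ proportional to the expected number of occurrences of word $x$ with topic $l$. The two algorithms coincide in a latent class model.

\emph{Remixed EM} follows each step of either algorithm with a correction. Given the EM output $A'$, take one Newton step from $B=0$ for the log-likelihood of $A'+A'B$, over matrices $B\in\R^{k\times k}$ with $\one^\top B=0$. Return $A'+A'B$. The Newton system has dimension $k(k-1)$, whatever the vocabulary size.

\section{Convergence Analysis}\label{sec:conv}

We assume that $f$ is positive and that, for some $\kappa>0$,
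\begin{equation}\label{assume}
A(x,l)\ge\kappa f(x)\ \text{ for all }x,l,\qquad
\|Av\|_f\ge\kappa|v|\ \text{ for all }v\in\R^k,\qquad
\E\,\theta\theta^\top\succeq\kappa\,\Id.
\end{equation}
These conditions correspond to the positivity, rank and class-balance assumptions of~\cite{zhang}. The prior is otherwise arbitrary.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $k$ and $\kappa$. There are two exceptions. In statements about a particular prior they may depend on $\nu$, and in statements about the risk of an iterate they may depend on $A$, $\nu$ and $F$. They never depend on $n$, $N$ or $T$.

The complete-data information of a document is $NJ(\Delta)$, where
\[
J(\Delta)=\E\|\Delta\theta\|_\theta^2\quad\text{(membership EM)},\qquad
J(\Delta)=\sum_{x,l}\E[\theta_l]\frac{\Delta(x,l)^2}{A(x,l)}\quad\text{(token EM)}.
\]
In both cases $J(\Delta)\asymp\|\Delta\|^2$, and the second form dominates the first. Define the $J$-self-adjoint operator $R_N$ on $\mathcal T$ by
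\[
J(R_N\Delta,\Delta)=J(\Delta)-I_N(\Delta)/N.
\]
This is the Jacobian of the population EM map at the truth~\cite{dlr}. Its eigenvalues lie in $[0,1]$, and the largest is the contraction factor $\rho_N$.

Let $\mathcal R=\{AB:\one^\top B=0\}$ be the space of remixing directions. Let $\rho_N'$ be the largest Rayleigh quotient of $R_N$ on $\mathcal R$, and let $\Pi$ be the $I_N$-orthogonal projection onto $\mathcal R$. The next proposition converts contraction factors into risks. It is proved in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop}
Let $L=R_N$ for EM and $L=(\Id-\Pi)R_N$ for remixed EM. There are centered functions $\psi(X),\psi^*(X)\in\mathcal T$ such that $\psi_T=\psi^*+L^T(\psi-\psi^*)$ satisfies
\begin{equation}\label{expand}
\sup_{T\ge0}\Big\|\Ah_T-A-\frac1n\sum_{j=1}^n\psi_T(X^{(j)})\Big\|=o_P\big((nN)^{-1/2}\big)\qquad\text{if }n/N^{12}\to\infty .
\end{equation}
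The normalized risk $r_{N,T}=\E\|\psi_T\|^2$ equals $r_N^*+\E\|L^T(\psi-\psi^*)\|^2$, and $r_{N,0}\le C$. For EM,
\begin{equation}\label{risk}
c\,(\rho'_N)^{2T}\le r_{N,T}\le r_N^*+C\rho_N^{2T}.
\end{equation}
\end{proposition}

Since $r_N^*\ge c/N$, the remainder in~\eqref{expand} is negligible. We say that $T$ steps are \emph{rate-optimal} if $r_{N,T}=O(r_N^*)$ as $N\to\infty$, and \emph{efficient} if $r_{N,T}/r_N^*\to1$.

Our first theorem describes $\rho_N$ for every prior. Let
\[
D_N=N\,\E\big|\theta-\E[\theta\mid X]\big|^2 .
\]
Let $Q_N(\theta)$ be the cell containing $\theta$ in the cubic grid of side $N^{-1/2}$. The entropy of the prior at this resolution is $H_N=-\E\log\nu(Q_N(\theta))$.

\begin{theorem}[Entropy law]\label{thm:entropy}
For membership EM and every $N\ge1$:
\begin{enumerate}
\item[(a)] $cD_N-CN^{-2/3}\le\rho_N'\le\rho_N\le CD_N+CN^{-2/3}$.
\item[(b)] $cH_N-C\le\sum_{t=1}^N\rho_t/t\le CH_N+C$.
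\item[(c)] Suppose that $k=2$ and that $\nu$ has dimension $d$, in the sense that $-\log\nu(Q_N(\theta))/\log\sqrt N\to d$ in $L^1(\nu)$. Then the largest eigenvalue of $\frac1{\log N}\sum_{t=1}^NR_t/t$ converges to $d$.
\end{enumerate}
\end{theorem}

We can now answer the question of~\cite{zhang}. The sequence $r_N^*$ is nonincreasing. If it does not tend to zero, then the initializer is already rate-optimal, so only the other case needs study. Let $\err_N=\inf_{\tilde\theta}\mathbb P(\tilde\theta(X)\ne\theta)$ be the least probability of failing to recover a membership vector exactly when $A$ is known.

\begin{theorem}[When few steps suffice]\label{thm:char}
Suppose that $r_N^*\to0$. For membership EM:
\begin{enumerate}
\item[(a)] A fixed number $T\ge1$ of steps is rate-optimal if and only if $D_N=O(N^{-1/(2T)})$.
\item[(b)] Some fixed number of steps is rate-optimal if and only if $\err_N=O(N^{-\gamma})$ for some $\gamma>0$. In that case $\nu$ is discrete and has finite entropy.
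\item[(c)] If $\nu$ has finite support, then one step is efficient.
\end{enumerate}
The conditions in (a) and (b) are also necessary for token EM.
\end{theorem}

The analysis in~\cite{zhang} derives optimal parameter estimation from exact recovery of the labels. Part~(b) is a converse: a bounded number of EM steps cannot reach the optimal rate unless exact recovery is possible. Any nonatomic part of the prior, however small, rules it out.

The correction of Section~\ref{sec:alg} limits the cost to a logarithmic number of steps.

\begin{theorem}[Remixed EM]\label{thm:remix}
For either version of EM and every $N\ge\max\{m,2\}$, the operator $(\Id-\Pi)R_N$ has norm at most $1-c$ with respect to $I_N$, where $c$ depends only on $k$ and $\kappa$. Consequently, remixed EM satisfies
\[
r_{N,T}\le r_N^*\big(1+CN(1-c)^{2T}\big),
\]
and $O(\log N)$ steps are efficient.
\end{theorem}

\section{Latent Dirichlet Allocation}\label{sec:lda}

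For $\nu=\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_k)$, let $a=\max_l\alpha_l$ and
\[
\Lambda_N=\begin{cases}N^{1-a/2},&a<2,\\ \log N,&a=2,\\ 1,&a>2.\end{cases}
\]
For comparison, call a prior \emph{sparse and continuous} if it has two properties. First, for each $i$, the support of its restriction to $\{\theta_i=0\}$ spans that hyperplane. Second, it has a nonzero absolutely continuous component on some face of positive dimension. An example is to choose a fixed number of topics uniformly, at least two and fewer than $k$, and give them Dirichlet weights.

We say that the \emph{step count is} $\Theta(T_N)$ if $T\ge CT_N$ implies $r_{N,T}/r_N^*\to1$, while $T\le cT_N$ implies $r_{N,T}/r_N^*\to\infty$.

\begin{theorem}\label{thm:lda}
The following hold for both versions of EM and all sufficiently large $N$.
\begin{enumerate}
\item[(a)] For LDA, $1-\rho_N\asymp\Lambda_N/N$ and $r_N^*\asymp p/N+1/\Lambda_N$. Moreover $r_{N,T}\ge c$ for all $T\le N/\Lambda_N$. If $a\le2$, the step count is $\Theta\big((N/\Lambda_N)\log\Lambda_N\big)$.
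\item[(b)] For a sparse and continuous prior, $c\le\rho_N\le1-c$, and the step count is $\Theta(\log N)$.
\end{enumerate}
\end{theorem}

For the uniform prior, for example, one-step EM has squared error of order $1/n$, while the optimum is $1/(n\sqrt N)$. Closing the gap takes $\Theta(\sqrt N\log N)$ steps. Moments of any higher fixed order do not change this count.

A feature of~\cite{zhang} is that the initial estimate only needs constant accuracy. The next theorem shows that this fails for LDA at moderate sample sizes, for every $\alpha$. Variational EM~\cite{blei} is token EM with the E-step replaced by maximization of the evidence lower bound over product distributions. Let $|\cdot|_1$ be the largest $\ell_1$-norm of a column.

\begin{theorem}\label{thm:rough}
Consider LDA with $N\ge2$ and $n\ge p\log(nN+1)$. With probability at least $1-Ce^{-cn}$, the following holds for every positive topic matrix $\Ah_0$ with $|\Ah_0-A|_1\le c$ whose columns contain those of $A$ in their convex hull. Both token EM and variational EM satisfy
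\[
|\Ah_T-\Ah_0|_1\le C\sqrt{\frac{T\log N}{N}}\qquad\text{for all }T\le\frac{cN}{\log N}.
\]
\end{theorem}

For small $\epsilon$, the matrix $(1+\epsilon)A-\epsilon f\one^\top$ is such a start, at distance of order $\epsilon$ from $A$. Halving its error takes at least $c\epsilon^2N/\log N$ steps.

\section{Conclusions}\label{sec:concl}

In mixed membership models, the speed of EM is governed by the entropy of the prior at the scale that a document can resolve. One-step optimality is a property of discrete latent variables. LDA with $a\le 2$ needs polynomially many steps, and a small Newton correction reduces this to logarithmically many for every prior.

We have assumed a known prior and topics without anchor words, and the exponent $12$ in Proposition~\ref{prop} has not been optimized. It remains open whether remixed EM converges quickly from a start of constant accuracy.

\appendix
\section*{Notation for the proofs}

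Let $h(x)=A(x,\cdot)^\top/f(x)\in[\kappa,k]^k$. Then $\kappa f\le A\theta\le kf$ on $\mathcal S$. Put
\[
u(x)=\Big(\sum_yf(y)h(y)h(y)^\top\Big)^{-1}h(x).
\]
By~\eqref{assume}, $|u|\le C$, and
\begin{equation}\label{unbiased}
\sum_xu(x)(Av)(x)=v\qquad\text{for all }v\in\R^k .
\end{equation}
Let $\hat\theta=N^{-1}\sum_tu(X_t)$ and $\tb=\E[\theta\mid X]$. For $2\le q\le12$, Hoeffding's inequality gives $\E[|\hat\theta-\theta|^q\mid\theta,X_t]\le CN^{-q/2}$. Jensen's inequality gives $|\tb-\hat\theta|^q\le\E[|\theta-\hat\theta|^q\mid X]$. Hence, for every $t$,
\begin{equation}\label{moments}
\E\big[|\theta-\tb|^q\mid X_t\big]\le CN^{-q/2}.
\end{equation}
For $\Delta\in\mathcal T$ let $\delta(x)=\Delta(x,\cdot)^\top/f(x)$, so that $\E[|\delta(X_t)|^2\mid\theta]\le k\|\Delta\|^2$. Define
\[
S_\Delta(\eta)=\sum_{t=1}^N\frac{\delta(X_t)\cdot\eta}{h(X_t)\cdot\eta},\qquad\eta\in\mathcal S .
\]
Then $S_\Delta(\theta)$ is the score of $(\theta,X)$, and $\dot\ell_\Delta=\E[S_\Delta(\theta)\mid X]$.

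For any statistic $\phi(X)$, the derivative of $\E\phi$ in the direction $\Delta$ is $\E[\phi\dot\ell_\Delta]$, and
\begin{equation}\label{cr}
I_N(\Delta)\ge(\E[\phi\dot\ell_\Delta])^2/\E\phi^2 .
\end{equation}
Finally, let $\lambda_N=\min\{I_N(AB):\one^\top B=0,\ |B|=1\}$ and $V=\Id-R_N$. Thus $I_N(\Delta,\Delta')=NJ(V\Delta,\Delta')$.

\section{Proof of Theorem~\ref{thm:entropy}}

The first lemma expresses the missing information through the posterior fluctuations of $\theta$. The second relates those fluctuations to entropy.

\begin{lemma}\label{lem:lin}
For membership EM and every $\Delta\in\mathcal T$,
\[
\Big|J(R_N\Delta,\Delta)^{1/2}-\big(N\,\E\langle\Delta\tb,A(\theta-\tb)\rangle_{\tb}^2\big)^{1/2}\Big|\le CN^{-1/3}\|\Delta\|.
\]
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $K_N(\theta)$ be the KL divergence of the law of $X$ given $\theta$ from its marginal law. Then $\E|K_N(\theta)+\log\nu(Q_N(\theta))|\le C$.
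\end{lemma}

\paragraph{Proof of Part (a).} The upper bound follows from Lemma~\ref{lem:lin}, because $|\langle\Delta\eta,Aw\rangle_\eta|\le C\|\Delta\||w|$.

For the lower bound, let $v$ range over an orthonormal basis of $\one^\perp$. Take $\Delta=Av\one^\top\in\mathcal R$, so that $\Delta\eta=Av$ on $\mathcal S$. For nonzero $w\in\one^\perp$,
\[
\sum_v\langle Av,Aw\rangle_\eta^2\ge\|Aw\|_\eta^4/|w|^2\ge c|w|^2 .
\]
Hence $N\E\langle Av,A(\theta-\tb)\rangle_{\tb}^2\ge cD_N$ for some $v$. Apply Lemma~\ref{lem:lin} to this $v$.

\paragraph{Proof of Part (b).} By Taylor's theorem, $2\KL(A\theta\|A\eta)=\|A(\theta-\eta)\|_\xi^2$ for some $\xi$ between $\theta$ and $\eta$. Therefore
\begin{equation}\label{kl}
\KL(A\theta\|A\eta)\asymp|\theta-\eta|^2,\qquad 2\KL(A\theta\|A\eta)=\|A(\theta-\eta)\|_\eta^2+O(|\theta-\eta|^3).
\end{equation}
Let $\tb_t=\E[\theta\mid X_1,\dots,X_t]$. The predictive law of $X_{t+1}$ is $A\tb_t$, so the chain rule gives
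\begin{equation}\label{chain}
K_N(\theta)=\sum_{t=0}^{N-1}\E\big[\KL(A\theta\|A\tb_t)\mid\theta\big].
\end{equation}
For $t\ge1$, the $t$-th term has expectation of order $D_t/t$. By Lemma~\ref{lem:ent}, $\E K_N=H_N+O(1)$. Now sum part~(a) with weights $1/t$, using $D_t\le C$ and $\sum_tt^{-5/3}<\infty$.

\paragraph{Proof of Part (c).} Let $\|\Delta\|=1$ and $v=e_1-e_2$. The function $\omega(\eta)=\langle\Delta\eta,Av\rangle_\eta^2/\|Av\|_\eta^2$ is bounded and Lipschitz, uniformly in $\Delta$. Since $\theta-\tb$ is parallel to $v$,
\[
\langle\Delta\tb,A(\theta-\tb)\rangle_{\tb}^2=\omega(\tb)\|A(\theta-\tb)\|_{\tb}^2 .
\]
Lemma~\ref{lem:lin}, together with~\eqref{moments} and~\eqref{kl}, gives
\[
J(R_t\Delta,\Delta)/t=2\E\big[\omega(\theta)\KL(A\theta\|A\tb_t)\big]+O(t^{-4/3}).
\]
Sum over $t$ and use~\eqref{chain} and Lemma~\ref{lem:ent}. Uniformly in $\Delta$,
\[
\sum_{t=1}^N\frac{J(R_t\Delta,\Delta)}t=-2\E\big[\omega(\theta)\log\nu(Q_N(\theta))\big]+O(1)=\big(d\,\E\omega(\theta)+o(1)\big)\log N .
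\]
By Cauchy--Schwarz, $\E\omega(\theta)\le J(\Delta)$, with equality for multiples of $Av\one^\top$. This proves the claim.

\subsection{Proof of Lemma~\ref{lem:lin}}

Assume that $\|\Delta\|=1$. Since $\one^\top\Delta=0$, we have $\E[S_\Delta(\eta)\mid\theta]=N\langle\Delta\eta,A(\theta-\eta)\rangle_\eta$ for each fixed $\eta$. Let $Z(\eta)$ be $S_\Delta(\eta)$ minus this mean, and let $W=Z(\theta)-Z(\tb)$. Then
\[
S_\Delta(\theta)=S_\Delta(\tb)-N\langle\Delta\tb,A(\theta-\tb)\rangle_{\tb}+W .
\]
The first term on the right is a function of $X$. The second has mean zero given $X$. As $NJ(R_N\Delta,\Delta)=\E\,\mathrm{Var}(S_\Delta(\theta)\mid X)$, it suffices to prove that $\E W^2\le CN^{1/3}$.

Let $L_Z$ be the Lipschitz constant of $Z$ on $\mathcal S$. Every derivative of order at most $k+1$ of $\eta\mapsto\delta(x)\cdot\eta/(h(x)\cdot\eta)$ is bounded by $C|\delta(x)|$ on $\mathcal S$. Given $\theta$, the function $Z$ is thus a sum of $N$ independent centered elements of the Hilbert space $W^{k+1,2}(\mathcal S)$, each with second moment at most $C$. Sobolev's embedding gives $\E L_Z^2\le CN$.

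We also have the pointwise bound $L_Z^2\le CN\sum_t(1+|\delta(X_t)|^2)$. By~\eqref{moments} with $q=12$, the event $\mathcal E=\{|\theta-\tb|>N^{-1/3}\}$ satisfies $\mathbb P(\mathcal E\mid X_t)\le CN^{-2}$ for each $t$. Hence $\E[L_Z^2\ind(\mathcal E)]\le C$, and
\[
\E W^2\le N^{-2/3}\E L_Z^2+2\E[L_Z^2\ind(\mathcal E)]\le CN^{1/3}.
\]

\subsection{Proof of Lemma~\ref{lem:ent}}

Let $Q=Q_N(\theta)$. The marginal law of $X$ dominates $\nu(Q)$ times its law under the prior conditioned on $Q$. By convexity of the divergence and~\eqref{kl},
\[
K_N(\theta)\le-\log\nu(Q)+N\sup_{\eta\in Q\cap\mathcal S}\KL(A\theta\|A\eta)\le-\log\nu(Q)+C .
\]
Conversely, let $Y=\lfloor\sqrt N\theta\rfloor$, which has entropy $H_N$. The mean $\E K_N$ is the mutual information of $\theta$ and $X$, so it is at least $H_N-H(Y\mid X)$. The integer vector $Y-\lfloor\sqrt N\hat\theta\rfloor$ has bounded second moment and hence bounded entropy. Thus $H(Y\mid X)\le C$.

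The variable $K_N(\theta)+\log\nu(Q)$ is therefore at most $C$ and has mean at least $-C$. This bounds its absolute mean.

\section{Proof of Theorem~\ref{thm:char}}

\paragraph{Proof of Part (a).} If $D_N=O(N^{-1/(2T)})$, then Theorem~\ref{thm:entropy}(a) gives $\rho_N^{2T}=O(1/N)=O(r_N^*)$. Rate-optimality follows from~\eqref{risk}.

Conversely, suppose that $T$ steps are rate-optimal. By~\eqref{risk} and Theorem~\ref{thm:entropy}(a),
\begin{equation}\label{boot}
D_N\le C(r_N^*)^{1/(2T)}+CN^{-2/3}.
\end{equation}
This holds for token EM too, since its Rayleigh quotients dominate those of membership EM. In particular $D_N\to0$, so the contraction factor of membership EM tends to zero. Lemma~\ref{lem:info} in Appendix~\ref{app:basic} then gives $\lambda_N\asymp N$ and $r_N^*=O(1/N)$. Substitute this into~\eqref{boot}.

\paragraph{Proof of Part (b).} By part~(a), it suffices to show that $D_N$ decays polynomially if and only if $\err_N$ does.

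Let $\theta'$ be a posterior draw, independent of $\theta$ given $X$. Then $\mathbb P(\theta'\ne\theta)\le2\err_N$. By Cauchy--Schwarz and~\eqref{moments},
\begin{equation}\label{derr}
D_N=\tfrac N2\E|\theta-\theta'|^2\le C\sqrt{\err_N}.
\end{equation}

Conversely, suppose that $D_N=O(N^{-\gamma})$. By Theorem~\ref{thm:entropy}, $H_N$ is bounded. If $\nu$ had a nonatomic part, the largest cell mass of that part would tend to zero, and concavity of entropy would give $H_N\to\infty$. Hence $\nu$ is discrete. Its entropy is the limit of $H_N$ along the nested grids $N=4^j$, so it is finite.

By the law of large numbers, $\theta$ is a function of an infinite sequence of words. As its entropy is finite, $H(\theta\mid X_1,\dots,X_t)\to0$. The chain rule now gives
\[
H(\theta\mid X_1,\dots,X_N)=\sum_{t\ge N}\E\,\KL(A\theta\|A\tb_t)\le C\sum_{t\ge N}\frac{D_t}t=O(N^{-\gamma}).
\]
For any discrete distribution $q$ we have $1-\max q\le-\log\max q\le H(q)$. Applying this to the posterior gives $\err_N=O(N^{-\gamma})$.

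\paragraph{Proof of Part (c).} Round $\hat\theta$ to the nearest support point. Hoeffding's inequality shows that $\err_N$ is exponentially small. By~\eqref{derr} and Theorem~\ref{thm:entropy}(a), $\rho_N=O(N^{-2/3})$. Hence $r_{N,1}-r_N^*=O(N^{-4/3})=o(r_N^*)$.

\section{Proof of Theorem~\ref{thm:remix}}

Both $R_N$ and $\Pi$ are self-adjoint for $I_N$. It therefore suffices to bound the adjoint $R_N(\Id-\Pi)$.

Let $\Delta$ be $I_N$-orthogonal to $\mathcal R$, and write $\Delta=AB+\Delta_\perp$ as in Lemma~\ref{lem:info}. That lemma gives $J(\Delta_\perp)\le CJ(V\Delta,\Delta)$. Thus
\[
J(V\Delta,\Delta)=J(V\Delta,\Delta_\perp)\le CJ(V\Delta)^{1/2}J(V\Delta,\Delta)^{1/2},
\]
so $J(V\Delta)\ge cJ(V\Delta,\Delta)$. Since the eigenvalues of $R_N$ lie in $[0,1]$,
\[
I_N(R_N\Delta)\le I_N(R_N\Delta,\Delta)=I_N(\Delta)-NJ(V\Delta)\le(1-c)I_N(\Delta).
\]
This proves the norm bound.

For the risk, use $\|\Delta\|^2\le r_N^*I_N(\Delta)$ and $I_N(\Delta)\le CN\|\Delta\|^2$. Proposition~\ref{prop} gives
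\[
r_{N,T}-r_N^*\le r_N^*(1-c)^{2T}\,CN\,\E\|\psi-\psi^*\|^2,
\]
and the last expectation is at most $r_{N,0}\le C$.

\section{Proof of Theorem~\ref{thm:lda}}

\begin{lemma}\label{lem:lambda}
For all sufficiently large $N$, we have $\lambda_N\asymp\Lambda_N$ for LDA and $\lambda_N\asymp N$ for a sparse and continuous prior.
\end{lemma}

\paragraph{Proof of Part (a).} The formulas for $1-\rho_N$ and $r_N^*$ follow from Lemmas~\ref{lem:lambda} and~\ref{lem:info}. These lemmas also give $1-\rho_N'\asymp\Lambda_N/N$, which tends to zero. By~\eqref{risk},
\[
c\,e^{-CT\Lambda_N/N}\le r_{N,T}\le r_N^*+Ce^{-cT\Lambda_N/N}.
\]
For fixed $p$ we have $r_N^*\asymp1/\Lambda_N$, and $\Lambda_N\to\infty$ when $a\le2$. The remaining claims follow.

\paragraph{Proof of Part (b).} The same lemmas give $\rho_N\le1-c$ and, for fixed $p$, $r_N^*\asymp1/N$. By~\eqref{risk} and Theorem~\ref{thm:entropy}(a), it remains to prove that $D_N\ge c$.

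Let $\pi$ be the density of the continuous component on its face. Choose $w$ parallel to that face with $|w|=c_0/\sqrt N$. For small $c_0$, Pinsker's inequality and~\eqref{kl} show that the laws of $X$ at $\theta$ and at $\theta+w$ are within total variation $1/2$. The mean squared errors of any estimator at these two points therefore sum to at least $|w|^2/4$. Hence
\[
\frac{2D_N}N\ge\frac{|w|^2}4\int\min\{\pi(\theta),\pi(\theta+w)\}\,d\theta .
\]
By continuity of translation in $L^1$, the integral tends to $\int\pi>0$.

\subsection{Proof of Lemma~\ref{lem:lambda}}

\paragraph{Upper bounds.} The bound $\lambda_N\le CN$ always holds. For LDA, let $\pi$ be the Dirichlet density. Choose $i$ with $\alpha_i=a$, choose $l\ne i$, and let $B=(e_i-e_l)e_l^\top$. Writing $\partial$ for the derivative along $e_i-e_l$, we have $S_{AB}(\theta)=\theta_l\,\partial\log\mathbb P(X\mid\theta)$.

Let $\epsilon=N^{-1/2}$. Let $\chi=\chi(\theta_i)$ equal $0$ below $\epsilon$, equal $1$ above $2\epsilon$, and be linear in between. On each interior chord of $\mathcal S$ parallel to $e_i-e_l$, the function $\chi\theta_l\pi$ is absolutely continuous and vanishes at both ends. Integration by parts gives $\E[\chi S_{AB}(\theta)\mid X]=-\E[U\mid X]$, where
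\[
U=\frac{\partial(\chi\theta_l\pi)}\pi=\chi'\theta_l+\chi\Big((a-1)\frac{\theta_l}{\theta_i}-\alpha_l\Big),\qquad
|U|\le\frac{C\,\ind(\theta_i\ge\epsilon)}{\theta_i}.
\]
Since $\E[S_{AB}(\theta)^2\mid\theta]\le CN$, we obtain
\[
I_N(AB)\le CN\,\mathbb P(\theta_i\le2\epsilon)+2\E U^2\le C\Big(N\epsilon^a+1+\int_\epsilon^1y^{a-3}dy\Big)\le C\Lambda_N .
\]

\paragraph{Lower bounds.} Let $\one^\top B=0$ and $|B|=1$. The off-diagonal entries determine $B$, so the off-diagonal part $\beta$ of some row $i$ has $|\beta|\ge c$. Here $\beta_i=0$ and $(B\theta)_i=\beta\cdot\theta+B_{ii}\theta_i$. For $N\ge4$ and $1\le s\le\sqrt N$, define
\[
\phi_s=-\big(\beta\cdot u(X_1)\big)\prod_{t=2}^N\Big(1-\frac{s\,u_i(X_t)}N\Big).
\]
By~\eqref{unbiased}, $\E[\phi_s\mid\theta]=-(\beta\cdot\theta)y^{N-1}$, where $y=1-s\theta_i/N$. Moving $A$ in the direction $AB$ has the same effect as moving $\theta$ in the direction $B\theta$. Thus
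\[
\E[\phi_s\dot\ell_{AB}]=\frac{s(N-1)}N\E\big[(\beta\cdot\theta)(B\theta)_i\,y^{N-2}\big]-\E\big[(\beta\cdot B\theta)y^{N-1}\big].
\]
Since $e^{-2s\theta_i}\le y^{N-2}\le e^{-s\theta_i/2}$, it follows that
\begin{equation}\label{signal}
\E[\phi_s\dot\ell_{AB}]\ge\frac s2\E\big[(\beta\cdot\theta)^2e^{-2s\theta_i}\big]-C\E e^{-s\theta_i/4}.
\end{equation}
For $1\le s,s'\le\sqrt N$, conditional independence of the words gives
\begin{equation}\label{noise}
|\E\phi_s\phi_{s'}|\le C\,\E\Big(1-\frac{(s+s')\theta_i}N+\frac CN\Big)^{N-1}\le C\E e^{-(s+s')\theta_i/2}.
\end{equation}

For a sparse and continuous prior, $\E[(\beta\cdot\theta)^2\ind(\theta_i=0)]\ge c$. Taking $s=\sqrt N$ and using~\eqref{cr} gives $I_N(AB)\ge cN$.

For LDA, $\theta_i$ has a beta distribution with first parameter $\alpha_i$. It is independent of $(\theta_l/(1-\theta_i))_{l\ne i}$, whose second moment matrix is nonsingular. Hence
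\[
\E\big[(\beta\cdot\theta)^2e^{-2s\theta_i}\big]\ge cs^{-\alpha_i},\qquad\E e^{-s\theta_i/4}\le Cs^{-\alpha_i}.
\]
So the right side of~\eqref{signal} is at least $cs^{1-\alpha_i}$ once $s$ exceeds a constant $s_0$.

Let $\phi=\sum_ss\phi_s$ and $\Sigma=\sum_ss^{2-\alpha_i}$, with sums over the powers of two in $[s_0,\sqrt N]$. Then $\E[\phi\dot\ell_{AB}]\ge c\Sigma$. By~\eqref{noise},
\[
\E\phi^2\le C\sum_s\sum_{s'\le s}s's^{1-\alpha_i}\le C\Sigma .
\]
Now~\eqref{cr} gives $I_N(AB)\ge c\Sigma\ge c\sum_ss^{2-a}\ge c\Lambda_N$.

\section{Proof of Theorem~\ref{thm:rough}}

Both algorithms alternately maximize the evidence lower bound $\mathcal L(q,A')$ over $q$ and over $A'$. This bound never exceeds the log-likelihood $\ell(A')$ of the corpus. We show that its total possible increase is small, while each movement of $A'$ increases it by a large amount.

\paragraph{The total increase.} Let $\ell^\circ=\sum_{j,t}\log(A\theta^{(j)})(X_t^{(j)})$, where the $\theta^{(j)}$ are the true memberships. Then $\E\exp(\sup\ell-\ell^\circ)$ is the sum, over all corpora, of the maximized likelihood.

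We bound this sum by the usual counting argument~\cite{shtarkov}. Given the topics of all words, the likelihood depends only on a $p\times k$ table of counts. The corpora sharing a table share a maximizer, so together they contribute at most one. There are at most $(nN+1)^{kp}$ tables. The law of the topics does not depend on $A'$, so averaging over them preserves this bound. By Markov's inequality, with probability at least $1-e^{-n}$,
\[
\sup\ell\le\ell^\circ+kp\log(nN+1)+n\le\ell^\circ+Cn .
\]

Next we bound $\mathcal L$ from below after the first E-step. For each document, the hull condition gives $\eta\in\mathcal S$ with $\Ah_0\eta=A\theta^{(j)}$. Take the product distribution with
\[
q_\theta=\mathrm{Dirichlet}(\one+N\eta),\qquad q(z_t=l)\propto\Ah_0(X_t,l)\,e^{\E_q\log\theta_l}.
\]
The document contributes
\[
\sum_t\log\sum_l\Ah_0(X_t,l)\,e^{\E_q\log\theta_l}-\KL(q_\theta\|\nu).
\]
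The digamma function satisfies $\Psi(x)\le\log x\le\Psi(1+x)$. Hence $e^{\E_q\log\theta_l}\ge N\eta_l/(N+k)$, and the first sum is at least $\sum_t\log(A\theta^{(j)})(X_t)-k$.

Since $\Gamma(1+x)\ge(x/e)^x$, the density of $q_\theta$ is at most $\Gamma(N+k)(e/N)^N\le CN^k$. Also $|\E_q\log\theta_l|\le\Psi(N+k)-\Psi(1)\le C\log N$. Therefore $\KL(q_\theta\|\nu)\le C\log N$. It follows that after the first E-step, $\mathcal L$ can increase by at most $Cn\log N$ in total.

\paragraph{The cost of moving.} Let $w_l$ be the expected fraction of words assigned to topic $l$ by the E-step at $\Ah_T$. The following M-step increases $\mathcal L$ by $nN\sum_lw_l\KL(\Ah_{T+1}e_l\|\Ah_Te_l)$. Define
\[
\gamma_T=\sum_lw_l\|(\Ah_{T+1}-\Ah_T)e_l\|_1^2 .
\]
Pinsker's inequality gives $\sum_T\gamma_T\le C(\log N)/N$. We may assume that this is smaller than any given constant, since otherwise only $T=0$ is in the stated range.

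Let $\hat f$ be the vector of empirical word frequencies. By Hoeffding's inequality over documents, with probability at least $1-Ce^{-cn}$,
\[
\Big|\sum_xu(x)\hat f(x)-\E\theta\Big|\le\kappa/4 .
\]
The M-step satisfies $\Ah_{T+1}w=\hat f$, so $\|Aw-\hat f\|_1\le|\Ah_T-A|_1+\sqrt{\gamma_T}$. We have $\E\theta_l\ge\E\theta_l^2\ge\kappa$. By~\eqref{unbiased}, there is thus a constant $c_0$ such that $|\Ah_T-A|_1\le2c_0$ implies $w_l\ge\kappa/2$ for all $l$. In that case $|\Ah_{T+1}-\Ah_T|_1^2\le2\gamma_T/\kappa$.

Suppose that $|\Ah_0-A|_1\le c_0$ and that all iterates before time $T$ are within $2c_0$ of $A$. By Cauchy--Schwarz,
\[
|\Ah_T-\Ah_0|_1\le\Big(\frac{2T}\kappa\sum_{T'<T}\gamma_{T'}\Big)^{1/2}\le C\sqrt{\frac{T\log N}N}.
\]
For $T\le cN/\log N$ this is at most $c_0$, which closes the induction.

\section{Basic Lemmas}\label{app:basic}

\begin{lemma}\label{lem:info}
Let $N\ge2$. Write $\Delta\in\mathcal T$ as $AB+\Delta_\perp$, where the columns of $\Delta_\perp$ are $\langle\cdot,\cdot\rangle_f$-orthogonal to those of $A$. Then $\one^\top B=0$ and
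\[
I_N(\Delta)\asymp N\|\Delta_\perp\|^2+I_N(AB).
\]
Consequently $r_N^*\asymp p/N+1/\lambda_N$, and $1-\rho_N\asymp1-\rho_N'\asymp\lambda_N/N$ for both versions of EM.
\end{lemma}

\begin{proof}
Since $f$ lies in the span of $A$, we have $\one^\top\Delta_\perp=0$, and so $\one^\top B=0$. Let $\delta_\perp(x)=\Delta_\perp(x,\cdot)^\top/f(x)$. Orthogonality gives $\E[\delta_\perp(X_t)\mid\theta]=0$. Consider
\[
\phi=\frac1{N-1}\sum_{t\ne t'}\delta_\perp(X_t)\cdot u(X_{t'}).
\]
Differentiating its mean in the direction $\Delta$ gives
\[
\E[\phi\dot\ell_\Delta]=N\,\E\|\Delta_\perp\theta\|_f^2\ge\kappa N\|\Delta_\perp\|^2 .
\]
Given $\theta$, write $u=\theta+(u-\theta)$. This splits $\phi$ into a sum of $N$ independent centered terms and a degenerate $U$-statistic. Their second moments are at most $CN\|\Delta_\perp\|^2$ and $C\|\Delta_\perp\|^2$. By~\eqref{cr}, $I_N(\Delta)\ge cN\|\Delta_\perp\|^2$.

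The triangle inequality gives $|I_N(\Delta)^{1/2}-I_N(AB)^{1/2}|\le C\sqrt N\|\Delta_\perp\|$. The two bounds together prove the equivalence of quadratic forms.

The decomposition is orthogonal for $\|\cdot\|$, with dimensions $k(k-1)$ and $k(p-k)$. The consequences follow from $\|AB\|\asymp|B|$, $J\asymp\|\cdot\|^2$ and $\lambda_N\le CN$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\paragraph{Influence functions.} Let $\psi(X)$ be the derivative of $F$ at $M(A)$, applied to the centered moment statistic of the document $X$. Then $\|\psi\|\le C$. Differentiating $F(M(A'))=A'$ gives $\E[\psi\dot\ell_\Delta]=\Delta$.

The case $N=m$ shows that $I_m$ is nonsingular. Hence $I_N(\Delta)\ge I_m(\Delta)\ge c\|\Delta\|^2$, and $\rho_N\le1-c/N$.

Define $\psi^*(X)$ by $I_N(\psi^*,\Delta)=\dot\ell_\Delta$ for all $\Delta$. Then $\E[\psi^*\dot\ell_\Delta]=\Delta$ and $\E\|\psi^*\|^2=r_N^*$. The difference $\psi-\psi^*$ is uncorrelated with every score, and therefore with $\psi^*$. This gives the formula for $r_{N,T}$ and the upper bound in~\eqref{risk}.

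\paragraph{The lower bound.} Choose $g=AB\in\mathcal R$ with $J(g)=1$ and $J(R_Ng,g)=\rho_N'$. Put $g_T=R_N^Tg$. For any $g'\in\mathcal T$ we have $\E J(g',\psi^*)^2=J(V^{-1}g',g')/N$. This is no larger at $g_T$ than at $g$. Hence
\[
Cr_{N,T}\ge\E J(g,\psi_T)^2=\E J(g,\psi^*)^2+\E J(g_T,\psi-\psi^*)^2\ge\E\phi^2,\qquad\phi=J(g_T,\psi).
\]
By Jensen's inequality for the spectral measure of $R_N$,
\[
\E[\phi\dot\ell_g]=J(g_T,g)\ge(\rho_N')^T .
\]
It remains to show that $|\E[\phi\dot\ell_g]|\le C(\E\phi^2)^{1/2}$.

For plain moments, $\phi$ depends on $m$ words, so this follows from~\eqref{cr} and $I_m(g)\le m$.

For pooled moments, $P(\theta)=\E[\phi\mid\theta]$ is a polynomial of degree at most $m$, and $\E[\phi\dot\ell_g]=\E[(B\theta)\cdot\nabla P(\theta)]$. By assumption, the $L^2(\nu)$ seminorm is a norm on this finite-dimensional space of functions on $\mathcal S$. The last expectation is therefore at most $C(\E P^2)^{1/2}\le C(\E\phi^2)^{1/2}$ in absolute value.

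\paragraph{The expansion.} Let $G(e'',e')$ be the $J$-gradient at $A+e''$ of the M-step objective formed at $A+e'$, divided by $nN$. Near $A$, the first three derivatives of the complete-data log-likelihood of a document are $O(N)$. Differentiating a posterior expectation in $e'$ produces a posterior covariance with the complete-data score. Thus $G$ is an average of $n$ independent terms whose first derivatives are $O(N)$ and whose second derivatives are $O(N^2)$.

Let bars denote averages over the documents. We have $G(0,0)=V\bar\psi^*$. At $(0,0)$ the two partial derivatives of $G$ have means $-\Id$ and $R_N$.

Fix $\tau>0$ and put $\epsilon=\tau/\sqrt n$. By Chebyshev's inequality, with probability at least $1-C/\tau^2$, these derivatives are within $N\epsilon$ of their means, and $\bar\psi$, $\bar\psi^*$ and $\widehat M-M(A)$ have norm at most $\epsilon$. We work on this event. Then $\Ah_0-A=\bar\psi+O(\epsilon^2)$. For $\|e'\|,\|e''\|=O(\sqrt N\epsilon)$,
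\begin{equation}\label{G}
G(e'',e')=V\bar\psi^*+R_Ne'-e''+O(N^3\epsilon^2).
\end{equation}
Hence $G(\cdot,e')$ points strictly inward on a $J$-sphere of radius $CN^3\epsilon^2$ about $V\bar\psi^*+R_Ne'$. By concavity, the M-step returns a point inside this sphere.

For the remixing step at $A+e$ with $\|e\|=O(\sqrt N\epsilon)$, the normalized log-likelihood has gradient $G(e,e)$. As a function of $B$, its first and second derivatives at $B=0$ are therefore
\[
-J\big(V(e-\bar\psi^*),AB\big)+O(N^3\epsilon^2)|B|,\qquad
-J(VAB,AB)+O(N^{5/2}\epsilon)|B|^2 .
\]
Use the norm $|e|_V=J(Ve,e)^{1/2}$, which satisfies $c\|e\|/\sqrt N\le|e|_V\le C\|e\|$. If $|e-\bar\psi^*|_V=O(\epsilon)$, the unperturbed Newton increment $-\Pi(e-\bar\psi^*)$ has size $O(\sqrt N\epsilon)$. The inverse Hessian is $O(N)$, so the actual increment differs from it by $O(N^4\epsilon^2)$.

Write $e_T=\Ah_T-A$. We have shown, for both algorithms, that $|e_T-\bar\psi^*|_V=O(\epsilon)$ implies
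\[
e_{T+1}-\bar\psi^*=L(e_T-\bar\psi^*)+O(N^4\epsilon^2).
\]
The operator $L$ has $|\cdot|_V$-norm at most $1-c/N$. The accumulated error is thus $O(N^5\epsilon^2)=o(\epsilon)$ in that norm, and by induction the recursion holds for all $T$. In the norm $\|\cdot\|$ the error is $O(N^{11/2}\tau^2/n)$. This is $o((nN)^{-1/2})$ when $n/N^{12}\to\infty$. Since $\tau$ is arbitrary, \eqref{expand} follows.

\begin{thebibliography}{99}\small
\bibitem{anand} A.~Anandkumar, D.~Foster, D.~Hsu, S.~Kakade and Y.-K.~Liu. A spectral algorithm for latent Dirichlet allocation. \emph{NIPS}, 2012.
\bibitem{ar} P.~Awasthi and A.~Risteski. On some provably correct cases of variational inference for topic models. \emph{NIPS}, 2015.
\bibitem{bwy} S.~Balakrishnan, M.~Wainwright and B.~Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.}, 45, 2017.
\bibitem{bc} O.~Bermond and J.-F.~Cardoso. Approximate likelihood for noisy mixtures. \emph{Proc. ICA}, 1999.
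\bibitem{bing} X.~Bing, D.~Kong and B.~Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237.
\bibitem{blei} D.~Blei, A.~Ng and M.~Jordan. Latent Dirichlet allocation. \emph{JMLR}, 3, 2003.
\bibitem{brandt} A.~Brandt. Algebraic multigrid theory: the symmetric case. \emph{Appl. Math. Comput.}, 19, 1986.
\bibitem{dasgupta} S.~Dasgupta and L.~Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. \emph{JMLR}, 8, 2007.
\bibitem{ds} A.~Dawid and A.~Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Appl. Statist.}, 28, 1979.
\bibitem{dlr} A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39, 1977.
\bibitem{do} D.~Do, S.~Chakraborty, J.~Terhorst and X.~Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
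\bibitem{dwivedi} R.~Dwivedi, N.~Ho, K.~Khamaru, M.~Wainwright, M.~Jordan and B.~Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.}, 48, 2020.
\bibitem{glz} C.~Gao, Y.~Lu and D.~Zhou. Exact exponent in optimal rates for crowdsourcing. \emph{ICML}, 2016.
\bibitem{geom} The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
\bibitem{ho} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25, 1997.
\bibitem{ecme} C.~Liu and D.~Rubin. The ECME algorithm. \emph{Biometrika}, 81, 1994.
\bibitem{px} C.~Liu, D.~Rubin and Y.~N.~Wu. Parameter expansion to accelerate EM. \emph{Biometrika}, 85, 1998.
\bibitem{nguyen} X.~Nguyen. Posterior contraction of the population polytope in finite admixture models. \emph{Bernoulli}, 21, 2015.
\bibitem{pwh} K.~Petersen, O.~Winther and L.~Hansen. On the slow convergence of EM and VBEM in low-noise linear models. \emph{Neural Comput.}, 17, 2005.
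\bibitem{shtarkov} Y.~Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23, 1987.
\bibitem{smith} R.~Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika}, 72, 1985.
\bibitem{vdv} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{wang} Y.~Wang. Convergence rates of latent topic models under relaxed identifiability conditions. arXiv:1710.11070.
\bibitem{wv} Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{wuzhou} Y.~Wu and H.~Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.
\bibitem{zhang} Y.~Zhang, X.~Chen, D.~Zhou and M.~Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824.
\end{thebibliography}

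\end{document}
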